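# THE RATE OF CORE CONVERGENCE IN CONTROLLED PARETO-PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The players of a controlled Pareto-programming problem are replicated \(r\) times, and the core is compared with the competitive payoffs. There are \(n\ge2\) types of players with separate activities, and \(m\ge2\) pooled resources. Objectives are concave and constraints convex. We assume closedness, boundedness and nonsatiation conditions, but neither differentiability nor strict concavity. For almost every positive right-hand side, all equal-treatment core payoffs lie within \(r^{-(n-1)/q+o(1)}\) of a competitive payoff, where \(q=\min(2m-2,\,2n-3)\). For all \(n,m\ge3\) this exponent is attained by an exchange economy, at almost every endowment in an open set. Hence, for \(n,m\ge3\), Debreu's exponent 1 survives the loss of smoothness exactly when \(n\ge2m-1\). The best exponent valid in all dimensions is \(1/2\).

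## 1. Introduction

This paper asks how closely the core of a programming game is tied to the shadow prices of the program. Dubey and Shapley [14] showed that, under suitable conditions, players who control the right-hand side of a convex program have a nonempty core, even when each has a separate objective. They noted that dual solutions give core points in the linear single-objective case, and they postponed the question of the place of competitive equilibria in the general problem.

Under standard assumptions the core shrinks to the competitive payoffs as the players are replicated [13]. The classical estimates of its speed require smooth preferences, and the utilities produced by programs are rarely smooth. They have kinks where the binding constraints change, along with flat and curved pieces.

We determine the rate without smoothness. Suppose that \(n\) types of players have separate activities and pool \(m\) resources, subject to conditions (I)–(III) of Sec. 4. Then, at almost every right-hand side, the equal-treatment core of the \(r\)-fold replica converges in payoffs with exponent at least
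\[
\frac{n-1}{\min(2m-2,\;2n-3)}
\]
(Theorem 1). For \(n,m\ge3\) no larger exponent is valid (Theorem 2). With three types and three resources, for instance, the answer is \(2/3\). In exchange economies with continuous, concave, strictly increasing utilities, equal treatment is automatic, so the results describe the whole core.

Secs. 2 and 3 collect notation and tools, and Sec. 4 gives the model and the theorems. Sec. 5 shows that a noncompetitive core point forces certain convex sets to miss a lattice. Sec. 6 shows that this seldom happens. The shapes of these sets are unknown, but their volumes cancel out of the calculation. Sec. 7 constructs the extremal economies, and Sec. 8 contains some remarks.

The closest earlier results are these. Debreu [12] proved the rate \(O(1/r)\) for regular smooth economies, and Grodal [16] extended it beyond replicas. Shapley [25] and Aumann [4] showed that particular economies can converge arbitrarily slowly. Cheng [9, 10] allowed boundary consumption, and found that \(1/r\) is no longer the normal rate when indifference surfaces have kinks. Barman and Echenique [6] give explicit bounds for differentiable, strongly concave utilities. For linear programs with transferable utility, finite convergence is studied in [19, 21, 22]. We know of no earlier published rate for the distance to the competitive set that holds at almost all endowments for arbitrary concave utilities.

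Some of our ingredients are also old. The bound \(O(1/r)\) on budget deviations is essentially Anderson's [1], as is the use of gap-minimizing prices [2]. Number theory appears in Rosenmüller's work on linear games [21] and, to our knowledge, was first applied to rates of convergence by Geller, for smooth two-good economies (see the survey [3]).

## 2. Notation

Throughout, \(n,m\ge2\), \(P=\{1,\dots,n\}\), and
\[
N=n-1,\qquad d=m-1,\qquad q=\min(2d,\,2N-1).
\]
The vector of ones is \(\mathbf 1\), the Euclidean norm is \(|\cdot|\), and \(x\circ y\) and \(x/y\) are coordinatewise products and quotients. The price simplex is \(\Delta=\{p\in\mathbb R^m_+:p\cdot\mathbf 1=1\}\).

Let \(E=\{h\in\mathbb R^n:h\cdot\mathbf 1=0\}\), and let \(\pi\) be the orthogonal projection onto \(E\). Then \(\Lambda=\pi(\mathbb Z^n)\) and \(\Lambda^*=\mathbb Z^n\cap E\) are dual lattices in \(E\). A list \(z=(z_1,\dots,z_n)\) of vectors with sum zero is identified with the linear map \(h\mapsto zh=\sum h_iz_i\) on \(E\). Replacing \(z\) by \(zO\), for an orthogonal map \(O\) of \(E\), preserves \(\sum|z_i|^2\) and Lebesgue measure.

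The letters \(C\) and \(c\) denote positive constants that may change from line to line. They never depend on \(r\) or on the scales \(\eta,\gamma,s\).

## 3. Lattices and Lipschitz Maps

Call a compact convex set \(Q\subset E\) *thin* for a lattice if some translate of \(Q\) contains no lattice point. The lattice is \(\Lambda\) unless another is named. We use three classical results; see [7], [23] and [15], respectively.

**Theorem A** (Khinchine). *If \(Q\) has interior points and is thin for a lattice, then some nonzero \(\nu\) in the dual lattice satisfies \(\nu\cdot(x-y)\le C\) for all \(x,y\in Q\). Here \(C\) depends only on \(N\).*

**Theorem B** (Blaschke–Santaló). *The product of the volumes of a convex body symmetric about \(0\) and of its polar is bounded in terms of the dimension.*

**Theorem C** (Rademacher's theorem and the area formula). *Let \(\Psi\) be a locally Lipschitz map from an open subset of \(\mathbb R^k\) to \(\mathbb R^k\). Then almost every point of \(\mathbb R^k\) is a regular value: at each of its preimages, \(\Psi\) has an invertible derivative.*

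**Lemma 1.** *Fix a lattice of full rank in \(E\). If \(Q\) is compact and convex and \(O\) is a uniformly random orthogonal map, then \(OQ\) is thin with probability at most \(C/\operatorname{vol}Q\).*

*Proof.* Assume \(\operatorname{vol}Q>0\). By Theorem A, if \(OQ\) is thin then \(OQ'\) contains a nonzero dual lattice vector, where \(Q'\) is a constant multiple of the polar of \(Q-Q\). By Theorem B, \(\operatorname{vol}Q'\le C/\operatorname{vol}Q\).

The probability that \(x\in OQ'\) is a nonincreasing function \(f(|x|)\). The nonzero dual vectors with \(R\le|\nu|<2R\) number at most \(CR^N\). Their total probability is therefore at most
\[
CR^Nf(R)\le C\int_{R/2\le|x|<R}f(|x|)\,dx .
\]
Summing over dyadic \(R\) gives \(C\int f(|x|)\,dx=C\operatorname{vol}Q'\). ∎

## 4. The Replicated Programming Game

A player of type \(i\in P\) chooses an activity vector \(x\) from a convex set. The player receives the concave payoff \(u_i(x)\) and uses the resources \(g_i(x)\in\mathbb R^m\). The components of \(g_i\) are convex, and negative values represent output.

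The player also controls a contribution \(a_i\in\mathbb R^m_{++}\) to the right-hand side. A coalition must keep its total use of resources within its members' total contribution. This is a Pareto-programming problem in the manner of [14, Sec. 11], with resources pooled as in [14, Sec. 10(I)].

The game depends only on \(a=(a_1,\dots,a_n)\) and on the convex sets
\[
G_i=\{(t,y)\in\mathbb R\times\mathbb R^m:\ t\le u_i(x),\ g_i(x)\le y\ \text{ for some }x\}.
\]
Put \(U_i(y)=\sup\{t:(t,y)\in G_i\}\). We impose three conditions for each \(i\).

(I) \(G_i\) is closed, and \(U_i(0)>-\infty\).

(II) The coordinates of \(y\) are bounded below on \(G_i\), and \(U_i(y)<\infty\) for every \(y\).

(III) \(U_i\) has no maximum.

By an *exchange economy* we mean the case in which each \(U_i\) has domain \(\mathbb R^m_+\) and is continuous, concave, and strictly increasing in each coordinate.

Now take \(r\) players of each type, and write \(e=\sum a_i\). A vector \(t\in\mathbb R^n\) is *feasible* if there are \(y_i\) with \((t_i,y_i)\in G_i\) and \(\sum y_i=e\). A coalition is described by its *profile*, a nonzero \(k\in\{0,\dots,r\}^n\). It *improves on* \(t\) if there are \(y_i\) with
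\[
\sum k_i(y_i-a_i)\le0,\qquad U_i(y_i)>t_i\ \text{ whenever }k_i>0 .
\]
Let \(\mathrm{Core}_r(a)\) be the set of feasible \(t\) on which no profile improves. By convexity, these are exactly the core payoffs of the replica that treat players of the same type equally. The sets decrease with \(r\).

In an exchange economy there are no other core payoffs, by the argument of [13]. Take one worst-paid player of each type, and give each the average bundle of that type. None loses. If some type was treated unequally, its representative gains and can pass a little to all the others.

A feasible \(t\) is *competitive* if, for some \(p\in\Delta\),
\[
t_i=\max\{U_i(y):p\cdot y\le p\cdot a_i\}\qquad(i\in P).
\]
The set \(W(a)\) of competitive payoffs lies in every \(\mathrm{Core}_r(a)\). We measure convergence by
\[
\rho_r(a)=\sup\{\operatorname{dist}(t,W(a)):t\in\mathrm{Core}_r(a)\}.
\]

**Theorem 1.** *Assume (I)–(III). For almost every \(a\in\mathbb R^{nm}_{++}\) there is a constant \(C(a)\) such that, for all large \(r\),*
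\[
\rho_r(a)\le C(a)\left(\frac{(\log r)^4}{r^{\,n-1}}\right)^{1/q}.
\]

**Theorem 2.** *Let \(n,m\ge3\). There are utilities defining an exchange economy, and a nonempty open set of endowments, such that for almost every \(a\) in that set and all large \(r\),*
\[
\rho_r(a)\ge c(a)\left(\frac{1}{r^{\,n-1}(\log r)^2}\right)^{1/q},\qquad c(a)>0.
\]

Comparing \((n-1)/q\) with \(1/2\) and with \(1\) gives:

**Corollary.** *Under (I)–(III), \(\rho_r(a)=o(r^{-1/2})\) almost everywhere, and no larger exponent works for all \(n\) and \(m\). For given \(n,m\ge3\), the bound \(\rho_r(a)\le r^{-1+o(1)}\) holds almost everywhere for every such problem if and only if \(n\ge2m-1\).*

## 5. The Gap of a Core Point

It suffices to prove Theorem 1 on \(\Omega=[1/A,A]^{nm}\), for each \(A>1\). Constants may depend on \(A\) and on the \(G_i\). After adding constants to the payoffs, assume \((0,0)\in G_i\).

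By (II), choose \(B>1\) so that every feasible allocation for an endowment in \(\Omega\) has \(y_i\le(B-1)\mathbf 1\). The sets
\[
H_i=\{(t,y)\in G_i:\ t\ge-1,\ y\le B\mathbf 1\}
\]
are compact and convex. By (III), \(G_i\) contains a point with payoff above \(U_i(B\mathbf 1)\). Convex combinations with this point show that
\[
(t,y)\in H_i,\quad 0\le\theta\le c\quad\Longrightarrow\quad(t+\theta,\ y+C\theta\mathbf 1)\in G_i. \tag{5.1}
\]
In the same way, adding a positive multiple of \(\mathbf 1\) to any bundle in the domain of \(U_i\) strictly raises \(U_i\).

Let \(a\in\Omega\) and \(t\in\mathrm{Core}_r(a)\), with a feasible allocation \((y_i)\). One-player coalitions give \(t\ge0\), so \((t_i,y_i)\in H_i\). Define the least cost \(L_i(\tau,p)=\min\{p\cdot y:(\tau,y)\in H_i\}\), and the *gap*
\[
\Gamma=\Gamma(t)=\min_{p\in\Delta}\ \max_i\ \bigl(p\cdot a_i-L_i(t_i,p)\bigr).
\]
Since \(\sum y_i=\sum a_i\), we have \(\Gamma\ge0\), and a minimizing \(p\) satisfies
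\[
p\cdot a_i-\Gamma\le L_i(t_i,p)\le p\cdot y_i\le p\cdot a_i+n\Gamma. \tag{5.2}
\]

For a fractional population \(\lambda\in\mathbb R^n_+\), define its *deficit*
\[
\varphi(\lambda)=\inf\Bigl\{\theta:\ \sum\lambda_i(y_i'-a_i)\le\theta\mathbf 1\ \text{ for some }y'_i\text{ with }(t_i,y_i')\in G_i\Bigr\}.
\]
This function is positively homogeneous and subadditive, with \(\varphi(\mathbf 1)\le0\) and \(\varphi(\lambda)\le C|\lambda|\). Every profile has \(\varphi(k)\ge0\), since a negative deficit would let it improve on \(t\).

Apply the minimax theorem to \(\Delta\) and the convex hull of \(\bigcup_i\{a_i-y:(t_i,y)\in H_i\}\). It yields \(\lambda^0\ge0\) with \(\sum\lambda^0_i=1\) and \(\varphi(\lambda^0)\le-\Gamma\).

**Lemma 2.** *(a) \(\Gamma\le C/r\).*

*(b) Let \(r\ge2\), \(\Gamma>0\) and \(M\ge1\). Suppose \(Q\) is a compact convex subset of the unit ball of \(E\), and \(\varphi(2\cdot\mathbf 1+h)\le M\Gamma\) for all \(h\in Q\). Then \(\frac r{16M}Q\) is thin.*

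*Proof.* Round \(r\lambda^0\) up to a profile \(k\). Then \(0\le\varphi(k)\le-r\Gamma+C\), which is (a).

For (b), let \(h\in Q\) and put
\[
\lambda=\frac r8\Bigl(\lambda^0+\frac{2\cdot\mathbf 1+h}{2M}\Bigr).
\]
Then \(\varphi(\lambda)<0\) and \(0<\lambda_i<r/2\). If \(\pi\lambda\in\Lambda\), then \(\lambda+\theta\mathbf 1\) is integral for some \(\theta\in[0,1)\). It would be a profile with negative deficit. So \(\frac r8\pi\lambda^0+\frac r{16M}Q\) misses \(\Lambda\). ∎

To pass from the gap to the distance, we use the welfare weights of Negishi [18]. Put
\[
Z=\Bigl\{\bigl(t,\textstyle\sum y_i\bigr):(t_i,y_i)\in H_i\text{ for all }i\Bigr\},\qquad
\sigma_i(\mu_i,p)=\max_{(\tau,y)\in H_i}(\mu_i\tau-p\cdot y).
\]
The set \(Z\) is compact and convex, and each \(\sigma_i\) is Lipschitz. Suppose that \((\mu,-p)\) is an outer normal to \(Z\) at \((t,\sum y_i)\), with \((t_i,y_i)\in H_i\). Then each \((t_i,y_i)\) attains \(\sigma_i\), so
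\[
p\cdot y_i=\mu_it_i-\sigma_i(\mu_i,p). \tag{5.3}
\]
Call \((t,e,\mu,p)\) an *equilibrium at \(a\)* if, in addition, \(\sum y_i=e=\sum a_i\), \(p\cdot\mathbf 1=1\), and the quantity (5.3) equals \(p\cdot a_i\) for every \(i\).

In an equilibrium \(p\ge0\), because \(y_i\) can be increased within \(H_i\). Comparison with \((-1,0)\in H_i\) gives \(\mu_i(t_i+1)\ge p\cdot a_i\ge1/A\), so \(\mu_i\ge c\) and \(t_i>-1\). Thus \((t_i,y_i)\) maximizes \(\mu_i\tau-p\cdot y\) on \(G_i\) locally, and hence globally. It follows that \(t\in W(a)\).

The next lemma adapts the regular-value method of Debreu [11] and Balasko [5]; nonsmooth versions of that method appear in [20, 24]. Its proof also uses Minty's parametrization [17] and the approximation idea of Brøndsted and Rockafellar [8].

**Lemma 3.** *For almost every \(a\in\Omega\), the set \(W(a)\) is finite and there is \(M=M(a)\) with the following property. For all large \(r\) and each \(t\in\mathrm{Core}_r(a)\), some equilibrium \((t^*,e,\mu^*,p^*)\) at \(a\) satisfies*
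\[
|\mu^*|\le M,\qquad|t-t^*|^2\le M\Gamma(t),\qquad\mu^*\cdot(t^*-t)\le M\Gamma(t). \tag{5.4}
\]

*Proof.* For \(\xi\in\mathbb R^{n+m}\), let \((t(\xi),e(\xi))\) be the nearest point of \(Z\). Write
\[
\xi-(t(\xi),e(\xi))=(\mu(\xi),-p(\xi)),
\]
an outer normal at that point. Let \(w_i(\xi)\) be the corresponding right side of (5.3). All these functions are locally Lipschitz, and \(\sum w_i(\xi)=p(\xi)\cdot e(\xi)\).

Let \(b_1,\dots,b_{n-1}\in\mathbb R^m\) be orthogonal to \(\mathbf 1\). Where \(\kappa'=p(\xi)\cdot\mathbf 1>0\), define \(\Psi(\xi,b)=(a',\kappa')\) by
\[
a_i'=b_i+\frac{w_i(\xi)-p(\xi)\cdot b_i}{\kappa'}\,\mathbf 1\quad(i<n),\qquad a_n'=e(\xi)-\sum_{i<n}a_i'.
\]
Domain and range both have dimension \(nm+1\). A preimage of \((a,\kappa)\) gives an equilibrium at \(a\), once its normal is divided by \(\kappa\). By Theorem C and Fubini's theorem, almost every \(a\) has some \(\kappa\in[1,2]\) for which \((a,\kappa)\) is a regular value. Fix such a pair, and let \(b_i\) be the component of \(a_i\) orthogonal to \(\mathbf 1\).

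Take \(t\in\mathrm{Core}_r(a)\) and \(p\) as in (5.2). By (5.1), \(L_i(\cdot,p)\) is convex and uniformly bounded on \([-1,t_i+c]\). So it has a subgradient \(\mu_i\) at \(t_i\) with \(|\mu_i|\le C\), and then \(\sigma_i(\mu_i,p)=\mu_it_i-L_i(t_i,p)\). Summing and using (5.2),
\[
\mu\cdot(t'-t)-p\cdot(e'-e)\le n\Gamma\qquad\text{for all }(t',e')\in Z. \tag{5.5}
\]

Put \(\xi=(t,e)+\kappa(\mu,-p)\) and \(x=(t(\xi),e(\xi))-(t,e)\). The nearest-point inequality and (5.5) give
\[
|x|^2\le\kappa(\mu,-p)\cdot x\le2n\Gamma .
\]
Hence \(p(\xi)=\kappa p+O(\sqrt\Gamma)\), and \(w_i(\xi)=\kappa L_i(t_i,p)+O(\sqrt\Gamma)\). By (5.2), for large \(r\),
\[
|\Psi(\xi,b)-(a,\kappa)|\le C\sqrt\Gamma. \tag{5.6}
\]

By Lemma 2(a), for large \(r\) the point \(\xi\) lies in a fixed compact set on which \(p(\xi)\cdot\mathbf 1\ge1/2\). In this set the preimages \(\xi^*\) of \((a,\kappa)\) are isolated, and so finite in number. Near each of them the left side of (5.6) is at least \(c(a)|\xi-\xi^*|\). Away from them it is bounded below. Thus \(|\xi-\xi^*|\le C(a)\sqrt\Gamma\) for one of them, once \(r\) is large.

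The corresponding equilibrium has \(|t-t^*|+|\mu-\mu^*|\le C(a)\sqrt\Gamma\). The last inequality of (5.4) follows from (5.5) and
\[
\mu^*\cdot(t^*-t)=\mu\cdot(t^*-t)+(\mu^*-\mu)\cdot(t^*-t).
\]
Finally, a point lying in every \(\mathrm{Core}_r(a)\) has gap zero, so it is one of the finitely many \(t^*\). Therefore \(W(a)=\bigcap_r\mathrm{Core}_r(a)\), and this set is finite. ∎

## 6. Two Measure Estimates

The two lemmas of this section supply the two terms in the definition of \(q\). Measure means outer Lebesgue measure.

**Lemma 4.** *For \(r\ge2\) and \(0<\eta\le c\), the set of \(a\in\Omega\) having some \(t\in\mathrm{Core}_r(a)\) with \(\eta/2<\Gamma(t)\le\eta\) has measure at most \(Cr^{-N}\eta^{-d}\).*

*Proof.* Take an \(\eta\)-net of \(\Delta\) with at most \(C\eta^{-d}\) points. For such \(a\) and \(t\), (5.2) shows that some net point \(p\) satisfies
\[
w_i-C_0\eta\le L_i(t_i,p)\le p\cdot y_i\le w_i+C_0\eta,\qquad w_i=p\cdot a_i,
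\]
with a fixed \(C_0\). We show that each net point accounts for measure at most \(Cr^{-N}\).

First we remove the dependence on \(t\). Put
\[
\tau_i=\max\{\tau:(\tau,y)\in H_i,\ p\cdot y\le w_i-2C_0\eta\}.
\]
Then \(\tau_i<t_i\). Shrinking \((t_i,y_i)\) toward \((0,0)\), and using \(w_i\ge1/A\), gives \(\tau_i\ge t_i-C\eta\). Define
\[
K=\Bigl\{\sum y_i':\ (\tau_i,y_i')\in H_i,\ \ p\cdot y_i'\le w_i+C_0\eta,\ \ \sum p\cdot y_i'=\sum w_i\Bigr\}.
\]
This is a compact convex subset of a hyperplane parallel to \(p^\perp\). It contains \(e\), and for fixed \(p\) and \(\eta\) it depends only on \(w\). For \(e'\in K\), let \((y_i(e'))\) be the admissible decomposition of least norm. It satisfies \(|p\cdot y_i(e')-w_i|\le nC_0\eta\).

Let \(z_i\) be the projection of \(a_i-y_i(e)\) onto \(p^\perp\) along \(\mathbf 1\). Then \(\sum z_i=0\) and \(z_i=a_i-y_i(e)+O(\eta)\). Put
\[
Q(e,z)=\{h\in E:\ |h|\le1,\ e+zh\in K\}.
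\]
For \(h\in Q(e,z)\), give a population \(\mathbf 1+h\) the bundles \(y_i(e)\), and give a further population \(\mathbf 1\) the bundles \(y_i(e+zh)\). Their excess demands are \(-zh+O(\eta)\) and \(zh\). By (5.1), raising all payoffs from \(\tau\) to \(t\) costs \(O(\eta)\). Hence \(\varphi(2\cdot\mathbf 1+h)\le C\eta\). By Lemma 2(b), \(cr\,Q(e,z)\) is thin.

Now use \((w,e,z)\) as coordinates for \(a\), with \(e\) in its hyperplane. For fixed \((w,e)\), the map \(a\mapsto z\) is a translation. So Lebesgue measure is comparable to \(dw\,de\,dz\), uniformly in \(p\). Enlarge the range of \(z\) to a ball of radius \(C\). This ball is invariant under \(z\mapsto zO\), and \(Q(e,zO)=O^{-1}Q(e,z)\). By Lemma 1, the measure in question is at most
\[
Cr^{-N}\int dw\int dz\int_K\frac{de}{\operatorname{vol}Q(e,z)}.
\]

It remains to bound the inner integral by a constant. Substitute \(e=e_0+zh\) and average over \(|h|\le1/2\). With \(J(e_0)=\{h:|h|\le1/2,\ e_0+zh\in K\}\), the integral becomes a constant times
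\[
\int de_0\int_{J(e_0)}\frac{dh}{\operatorname{vol}Q(e_0+zh,z)} .
\]
For \(h\in J(e_0)\) we have \(J(e_0)-h\subset Q(e_0+zh,z)\). The integral over \(J(e_0)\) is therefore at most 1. It vanishes for \(e_0\) outside a bounded set, and the lemma follows. ∎

The second estimate uses a different observation. If a core point is far from equilibrium, it makes many neighboring sets thin at once.

**Lemma 5.** *Given \(M\), there is \(C\) such that the following holds for \(r\ge2\), \(0<\eta\le1/C\) and \(s\ge C\eta\). Consider the \(a\in\Omega\) that have a point \(t\in\mathrm{Core}_r(a)\) and an equilibrium satisfying (5.4), with*
\[
\eta/2<\Gamma(t)\le\eta,\qquad|t-t^*|\ge s.
\]
*They form a set of measure at most \(Cr^{-N}\eta^{1-N}s^{-1}\log(1/\eta)\).*

*Proof.* Constants may now depend on \(M\). Put \(\gamma=\sqrt\eta\). By (5.4) we may assume \(s\le C\gamma\).

*Step 1: localization.* Consider all equilibria with \(|\mu|\le M\), at all endowments in \(\Omega\). The map
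\[
(t,e,\mu,p)\mapsto(t,e)+(\mu,-p)/|(\mu,p)|
\]
sends them into the boundary of the unit neighborhood of \(Z\), and its inverse is Lipschitz. That boundary is a convex surface of dimension \(N+m\). So these equilibria contain a \(\gamma\)-net of at most \(C\gamma^{-(N+m)}\) points.

Fix a net point \((\bar t,\bar e,\bar\mu,\bar p)\), with allocation \((\bar y_i)\). Consider the \(a\) in the lemma whose equilibrium is within \(\gamma\) of it. By (5.3), \(|\bar p\cdot(a_i-\bar y_i)|\le C\gamma\). Introduce affine coordinates \((e,z,\omega)\) for \(a\) by
\[
a_i-\bar y_i-\tfrac1n(e-\bar e)=z_i+\omega_i\mathbf 1,\qquad z_i\in\bar p^\perp .
\]
Then \(\sum z_i=0\) and \(\omega\in E\), and Lebesgue measure is uniformly comparable to \(de\,dz\,d\omega\). Moreover
\[
|e-\bar e|\le\gamma,\quad|\omega|\le C\gamma,\quad|z|\le C,\quad a_i-\bar y_i=z_i+O(\gamma). \tag{6.1}
\]
Call \((e,z)\) *bad* if it comes from one of these endowments.

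The function \(\ell(t',e')=\bar\mu\cdot(\bar t-t')-\bar p\cdot(\bar e-e')\) is nonnegative on \(Z\). We have \(\ell(t^*,e)\le C\eta\), because replacing \((\bar\mu,\bar p)\) by \((\mu^*,p^*)\) changes this value by \(O(\gamma^2)\) and makes it nonpositive. By (5.4), also \(\ell(t,e)\le C\eta\). So, for a suitable \(C_1\), both \((t,e)\) and \((t^*,e)\) lie in the convex set
\[
S=\{(t',e')\in Z:\ \ell(t',e')\le C_1\eta,\ |t'-\bar t|\le C_1\gamma\}.
\]
Two points \((t',e'),(t'',e'')\) of \(S\) with \(\bar p\cdot e'=\bar p\cdot e''\) have \(|\bar\mu\cdot(t'-t'')|\le C_1\eta\). Since \(\bar\mu\cdot\mathbf 1\ge c\), they satisfy
\[
|t'-t''|\le C|\pi t'-\pi t''|+C\eta. \tag{6.2}
\]

*Step 2: a thin slice.* Given \(e_0\), \(z\), and \(u\in E\), put
\[
Q_u=\{h\in E:\ |h|\le\gamma/2,\ \ (t',e_0+zh)\in S\ \text{ for some }t'\text{ with }|\pi t'-u|\le\eta\}.
\]
The set of pairs \((u,h)\) with \(h\in Q_u\) is convex. Hence \(\Pi=\{u:Q_u\ne\emptyset\}\) is convex, and its diameter is at most \(C\gamma\). Let \(D(u)\) be the distance from \(u\) to \(E\setminus\Pi\).

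Suppose \((e,z)\) is bad, where \(e=e_0+zh_0\) and \(|h_0|\le\gamma/2\). Let \(u=\pi t\). We claim that \(cr\,Q_u\) is thin.

Take \(h\in Q_u-h_0\), so \(|h|\le\gamma\). There is a point \((t',e+zh)\in S\) with \(|t'-t|\le C\eta\), by (6.2). Thus the population \(\mathbf 1\) attains \(t'\) with excess demand \(zh\). By (6.1), the population \(\gamma\mathbf 1+h\ge0\), with bundles \(\bar y_i\), attains \(\bar t\) with excess demand \(-zh+O(\gamma^2)\).

Raising the payoffs of both populations to \(t\) costs \(O(\eta)\), since the second has size \(O(\gamma)\) and falls short by \(O(\gamma)\). As \(\varphi(\mathbf 1)\le0\), we obtain \(\varphi(2\cdot\mathbf 1+h)\le C\eta\). Lemma 2(b) proves the claim.

*Step 3: many thin slices.* We have \(h_0\in Q_{u'}\) for every \(u'\) within \(\eta\) of the segment from \(\pi t\) to \(\pi t^*\). In particular \(D(u)\ge\eta\). By (6.2) and \(s\ge C\eta\), the segment has length at least \(cs\). So the points \(u'\) with
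\[
h_0\in Q_{u'},\qquad|u'-u|\le D(u)/2
\]
fill a volume at least \(c\eta^{N-1}\min(D(u),s)\).

For each such point, \(D(u)/2\le D(u')\le 3D(u)/2\) and \(2u-u'\in\Pi\). By convexity, \(Q_u\) contains a translate of \(\frac12Q_{u'}\). Hence \(c_1rQ_{u'}\) is thin, for a fixed \(c_1>0\). Writing \([\,\cdot\,]\) for an indicator, we have shown
\[
[(e_0+zh_0,z)\text{ bad}]\le C\eta^{1-N}\int_{D(u')\ge\eta/2}[h_0\in Q_{u'}]\,[c_1rQ_{u'}\text{ thin}]\Bigl(\frac1{D(u')}+\frac1s\Bigr)du'. \tag{6.3}
\]

*Step 4: integration.* Integrating over \(h_0\) turns the first indicator on the right into \(\operatorname{vol}Q_{u'}\). Replacing \(z\) by \(zO\) leaves \(\Pi\) and \(D\) unchanged, and replaces \(Q_{u'}\) by \(O^{-1}Q_{u'}\). By Lemma 1, the average over \(O\) of \(\operatorname{vol}Q_{u'}\cdot[c_1rQ_{u'}\text{ thin}]\) is at most \(Cr^{-N}\).

The part of the convex set \(\Pi\) where \(D\le x\) has volume at most \(C\gamma^{N-1}x\). Therefore
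\[
\int_{D\ge\eta/2}\Bigl(\frac1D+\frac1s\Bigr)\le C\gamma^{N-1}\log\frac1\eta+\frac{C\gamma^N}s\le\frac{C\gamma^N}{s}\log\frac1\eta .
\]
The range of \(h_0\) has volume \(c\gamma^N\). So the left side of (6.3), averaged over \(h_0\) and \(O\), is at most \(Cr^{-N}\eta^{1-N}s^{-1}\log(1/\eta)\).

Now integrate over \(|e_0-\bar e|\le C\gamma\), \(|\omega|\le C\gamma\) and \(|z|\le C\). By translation invariance in \(e\) and rotation invariance in \(z\), this bounds the measure belonging to our net point. The integration contributes a factor \(C\gamma^{m+N}\), which cancels the number of net points. ∎

*Proof of Theorem 1.* Since the cores are nested, it suffices to take \(r=2^j\). Below, \(\eta\) runs through powers of 2. By Lemma 2(a), only \(\eta\le C/r\) need be considered.

Sum Lemma 4 over \(\eta\ge(j^2r^{-N})^{1/d}\). The total is \(O(j^{-2})\). By the Borel–Cantelli lemma, for almost every \(a\) and all large \(j\),
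\[
\Gamma(t)\le(j^2r^{-N})^{1/d}\qquad\text{for all }t\in\mathrm{Core}_r(a). \tag{6.4}
\]
Lemma 3 then gives \(\rho_r(a)\le C(a)(j^2r^{-N})^{1/(2d)}\).

Next fix an integer \(M\), and put \(s=(j^4r^{-N})^{1/(2N-1)}\). Since \(rs\to\infty\), Lemma 5 applies for large \(j\). If (5.4) holds and \(|t-t^*|\ge s\), then \(\Gamma(t)\ge s^2/M\). So only \(O(j)\) values of \(\eta\) are relevant. Each contributes measure at most
\[
Cr^{-N}s^{-(2N-1)}j=Cj^{-3}.
\]
Apply the Borel–Cantelli lemma for each \(M\), and then Lemma 3. For almost every \(a\), we get \(\rho_r(a)\le s\) for all large \(j\). The two bounds together give the theorem. ∎

## 7. Economies That Attain the Bound

We now prove Theorem 2. The idea is to disturb an equilibrium by transfers proportional to an integer vector \(\nu\). A coalition with \(\nu\cdot k=0\) has nothing to gain. We choose \(\nu\) so that every other coalition holds too unbalanced a mix of resources to profit.

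**The utilities.** Put \(v=\min(n,m)-2\ge1\). If \(n>m\), then \(N\ge v+2\) and \(q=2v+2\). Otherwise \(N=v+1\) and \(q=2v+1\).

There are \(v\) kinked goods \(y_1,\dots,y_v\) and one curved good \(y_*\). The remaining goods are perfect substitutes, and their sum \(y_0\) is called money. Let \(I=P\setminus\{2,\dots,v\}\), so that \(|I|\ge3\). Let \(\alpha^1=\alpha\in\mathbb R^n\) be positive on \(I\) and zero elsewhere. For \(2\le l\le v\), let \(\alpha^l\) be the \(l\)-th unit vector.

With \(f(x)=\sqrt{1+x}\) and \(\psi(x)=x-|x|/2\), define \(U_i(y)\) on \(\mathbb R^m_+\) as the root \(t\) of
\[
t=y_0+f(y_*)+\sum_{l=1}^v\psi(y_l-1-\alpha_i^lt). \tag{7.1}
\]
The right side is continuous and concave in \((t,y)\), strictly increasing in \(y\), and nonincreasing in \(t\). So the \(U_i\) define an exchange economy.

**The endowments.** Take parameters \(\bar x\) near \(1\), \(t^*\in\mathbb R^n\) near \(3\cdot\mathbf 1\), \(p^*\in\mathbb R^v\) near \(\mathbf 1\), and small vectors \(\zeta,z^1,\dots,z^v\in E\). Set
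\[
a_{il}=1+\alpha^l_it_i^*+z_i^l,\qquad a_{i*}=\bar x+\zeta_i,\qquad a_{i0}=t_i^0-f(\bar x)-f'(\bar x)\zeta_i, \tag{7.2}
\]
where \(t^0=t^*-\sum p_l^*z^l\). These quantities are positive. Write \(z^l(t)=z^l-\alpha^l\circ(t-t^*)\). For a transfer \(\delta\in E\), consider the equations
\[
t=t^0+\sum_lp_lz^l(t)+\delta,\qquad\alpha^l\cdot(t-t^*)=0\quad(l=1,\dots,v). \tag{7.3}
\]

**Lemma 6.** *There is \(c_0>0\) with the following property. Suppose (7.3) holds with \(t\) near \(t^*\) and \(p\in[\frac34,\frac54]^v\). If every profile \(k\) satisfies*
\[
|\delta\cdot k|\le\frac14\sum_l|z^l(t)\cdot k|+\frac{c_0}r(\zeta\cdot k)^2, \tag{7.4}
\]
*then \(t\in\mathrm{Core}_r(a)\).*

*Proof.* Give type \(i\) the amounts \(1+\alpha_i^lt_i\) of the kinked goods, \(\bar x\) of the curved good, and \(t_i-f(\bar x)\) of money. By (7.3), this exhausts the endowment and yields \(t\).

Suppose \(k\) improves on \(t\), and let \(K=\sum k_i\le nr\). For each participating type, the right side of (7.1), evaluated at \(t_i\) and the improving bundle, exceeds \(t_i\). Multiply by \(k_i\) and sum. Concavity and monotonicity give
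\[
k\cdot t<\sum_ik_ia_{i0}+Kf\Bigl(\bar x+\frac{\zeta\cdot k}K\Bigr)+\sum_l\psi(z^l(t)\cdot k).
\]
Now \(\psi(x)\le p_lx-|x|/4\) for all \(x\), and \(f(\bar x+x)\le f(\bar x)+f'(\bar x)x-nc_0x^2\) for \(|x|\le1/2\) and suitable \(c_0\). Substituting and using (7.3), we find that \(-\delta\cdot k\) exceeds the right side of (7.4), a contradiction. ∎

Taking \(\delta=0\) shows that \(t^*\) lies in every \(\mathrm{Core}_r(a)\). By the end of the proof of Lemma 3, it is an isolated point of \(W(a)\) for almost every \(a\).

**Nondegeneracy.** Put \(D=\mathbf 1+\sum p_l^*\alpha^l\), \(\hat\alpha^l=\alpha^l/D\), and \(V=\operatorname{span}(z^1,\dots,z^v)\). We require:

(a) the matrix \((\hat\alpha^l\cdot z^{l'})\) is invertible;

(b) the unique \(\zeta'\in\zeta+V\) orthogonal to all the \(\hat\alpha^l\) has \(\zeta_i'\ne0\) for every \(i\in I\).

These are open conditions, and they can be met. Give \(\alpha\) distinct coordinates on \(I\). The \(\hat\alpha^l\) are then independent as functionals on \(E\), which permits (a). Since \(|I|\ge3\), some vector with support exactly \(I\) is orthogonal to both \(\mathbf 1\) and \(\hat\alpha^1\). Take a small multiple of it as \(\zeta\). We work in a small product neighborhood of this choice of \(\alpha\) and the parameters.

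At \((t^*,p^*,0)\), the linearization of (7.3) is
\[
D\circ\dot t=\sum\dot p_lz^l+\dot\delta,\qquad\alpha^l\cdot\dot t=0 .
\]
By (a), it has a unique solution for each \(\dot\delta\). This has two consequences.

First, (7.2) is a local diffeomorphism from parameters to endowments of the \(v+2\) goods. Both spaces have dimension \(n(v+2)\), and a variation that fixes the endowment solves the linearization with \(\dot\delta=0\), so it vanishes. Thus it suffices to prove the bound for almost all parameters. Splitting money into several goods preserves both openness and null sets.

Second, (7.3) has a smooth solution \((t(\delta),p(\delta))\) for small \(\delta\). The derivative of \(t(\delta)\) at \(0\) in the direction \(\zeta\) is \(\dot t=\zeta'/D\ne0\). Put
\[
\beta=\alpha\circ\dot t=\hat\alpha^1\circ\zeta'\in E .
\]

For \(r=2^j\), let \(s_j=(j^2r^N)^{-1/q}\). Let \(B_j\subset E\) be the set of vectors
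\[
\sum_l\xi_lz^l+\xi_0\zeta-\omega\beta+\chi_0 \tag{7.5}
\]
with \(\chi_0\in E\) and
\[
|\xi_l|\le\frac1{rs_j^2}\quad(1\le l\le v),\qquad|\xi_0|,|\omega|\le\frac1{rs_j},\qquad|\chi_0|\le\frac1r .
\]

**Lemma 7.** *The vector \(\alpha\) can be chosen so that, for almost all parameters and every \(\varepsilon>0\), the set \(\varepsilon^2B_j\) is thin for \(\Lambda^*\) for only finitely many \(j\).*

*Proof.* Let \(V'=V+\operatorname{span}(\zeta,\beta)\). Up to bounded dilation, \(B_j\) is a sum of balls in \(V\), \(V'\) and \(E\). So the stated property depends only on the pair \(V\subset V'\).

Suppose \(\dim V'=\min(v+2,N)\). Then \(\operatorname{vol}B_j\ge cr^{-N}s_j^{-q}=cj^2\). By Lemma 1 and the Borel–Cantelli lemma, applied to a sequence \(\varepsilon\to0\), almost every rotation of such a pair has the property. Hence almost every pair of these dimensions has it. If \(n\le m\), then \(V'=E\), the \(z^l\) are free parameters, and we are done.

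Let \(n>m\). For almost all \((z^1,\dots,z^v,\zeta)\), the unsuitable values of \(\beta\) form a null set in \(E/V\). By Fubini's theorem, it suffices to show that \(\alpha\mapsto\beta\bmod V\) is a submersion when the parameters are fixed.

We may use \(\hat\alpha^1\) in place of \(\alpha\) as the variable. A variation \(x\) of \(\hat\alpha^1\), supported on \(I\) and orthogonal to \(\zeta'\), leaves \(\zeta'\) unchanged. It changes \(\beta\) by \(x\circ\zeta'\). By (b), this can be any vector of \(E\) supported on \(I\). By (a), \(V\) projects onto the coordinates \(2,\dots,v\), so these vectors together with \(V\) span \(E\). ∎

*Proof of Theorem 2.* Fix \(\alpha\) and parameters as in Lemma 7, with \(t^*\) isolated in \(W(a)\). Let \(\varepsilon\in(0,1)\) be small. The constants below depend on the parameters but not on \(\varepsilon\). Put
\[
X=\frac{\varepsilon^2}{rs_j^2},\qquad Y=\frac{\varepsilon}{rs_j}.
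\]
For large \(j\), every translate of \(\varepsilon^2B_j\) meets \(\Lambda^*\). Translating by \(2Xz^1+2Y\zeta-2Xs_j\beta\), we obtain an integer vector \(\nu\in E\) of the form (7.5) with
\[
\xi_1\ge X,\quad|\xi_l|\le3X\ \ (1\le l\le v),\quad Y\le\xi_0\le3Y,\quad Xs_j\le\omega\le3Xs_j,\quad|\chi_0|\le\varepsilon^2/r .
\]
Put \(s=\omega/\xi_1\) and \(\theta=s/\xi_0\). Then
\[
s_j/3\le s\le3s_j,\qquad\theta X\le3\varepsilon,\qquad\theta Y^2\le3\varepsilon/r,\qquad\theta\varepsilon^2/r\le3\varepsilon s_j^2. \tag{7.6}
\]

For \(\delta\in E\) with \(|\delta-s\zeta|\le s^2\), define \(\chi(\delta)\in E\) by
\[
\nu=\sum_l\xi_lz^l(t(\delta))+\xi_0\zeta+\chi(\delta). \tag{7.7}
\]
By (7.3), \(z^l(t(\delta))=z^l\) for \(l\ge2\). Also \(t(\delta)-t^*=s\dot t+O(s^2)\). Since \(\omega=s\xi_1\), it follows that
\[
\chi(\delta)=\chi_0+\xi_1\bigl(\alpha\circ(t(\delta)-t^*)-s\beta\bigr),\qquad|\chi(\delta)|\le C\varepsilon^2/r .
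\]
By (7.6), \(\theta|\chi(\delta)|\le s^2\) when \(\varepsilon\) is small. Brouwer's theorem therefore gives a \(\delta\) with \(\delta=s\zeta+\theta\chi(\delta)\).

Let \(t=t(\delta)\). By (7.7), \(\delta=\theta\nu-\sum\theta\xi_lz^l(t)\). So \(t\) also solves (7.3) with the transfer \(\theta\nu\) and the prices \(p_l(\delta)-\theta\xi_l\). These prices are within \(9\varepsilon+O(s)\) of the \(p^*_l\), and hence lie in \([\frac34,\frac54]\).

We check (7.4) for the transfer \(\theta\nu\). If \(\nu\cdot k=0\), there is nothing to prove. Otherwise \(|\nu\cdot k|\ge1\), while \(|\chi(\delta)\cdot k|\le C\varepsilon^2\le1/2\). By (7.7), at least one of
\[
|\nu\cdot k|\le12X\sum_l|z^l(t)\cdot k|,\qquad|\nu\cdot k|\le12Y|\zeta\cdot k|
\]
holds. In the first case, (7.6) gives \(\theta|\nu\cdot k|\le36\varepsilon\sum_l|z^l(t)\cdot k|\). In the second,
\[
\theta|\nu\cdot k|\le\theta(\nu\cdot k)^2\le432\,\varepsilon\,(\zeta\cdot k)^2/r .
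\]
Either gives (7.4) for small \(\varepsilon\).

Thus \(t\in\mathrm{Core}_r(a)\) and \(cs_j\le|t-t^*|\le Cs_j\). Since \(t^*\) is isolated in \(W(a)\), we have \(\rho_r(a)\ge cs_j\) for large \(j\). For general \(r\), pass to the next power of 2. ∎

## 8. Discussion

**Remark 1. Linear programs.** Kinks alone do not make convergence slower than \(1/r\). If every \(G_i\) is a polyhedron satisfying (I)–(III), then for almost every \(a\),
\[
\rho_r(a)=O\Bigl(\min\Bigl\{r^{-1},\ \bigl((\log r)^2/r^{\,n-1}\bigr)^{1/(m-1)}\Bigr\}\Bigr).
\]

Indeed, \(Z\) is then a polytope. Outside a null set of \(\xi\), the nearest point lies in the relative interior of a face \(F\), and the normal lies in the relative interior of its normal cone \(N_F\). Since \(\Psi\) maps null sets to null sets, we may assume this for every \(\xi^*\) in Lemma 3.

For \(x\in Z\) and \(\nu\) near such a point and normal, the function \(x'\mapsto\nu\cdot x'\) can be raised from its value at \(x\) in two steps. Projecting \(x\) onto \(F\) gains at least \(c\operatorname{dist}(x,F)\). Moving a fixed distance within \(F\) then gains at least \(c\operatorname{dist}(\nu,N_F)\). By (5.5), the pair \((t,e)\), \(\kappa(\mu,-p)\) is therefore within \(O(\Gamma)\) of a point of \(F\) and a normal at it. Taking their sum as \(\xi\) replaces \(\sqrt\Gamma\) by \(\Gamma\) in (5.6). Lemma 2(a) and (6.4) now give the bound.

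**Remark 2. The exceptional set.** The slowly converging cores of [4, 25] show why one must allow exceptional endowments. Theorem 1 says that, for any fixed concave problem satisfying (I)–(III), arbitrarily slow convergence of the equal-treatment core is confined to a null set of right-hand sides. The objectives need not be perturbed.

**Remark 3. What is not settled.** The theorems concern payoffs; without strict concavity, the allocations that realize a payoff need not be unique. We have not determined the exact power of the logarithm. Theorem 1 holds when \(n=2\) or \(m=2\), but we claim sharpness only for \(n,m\ge3\). Finally, the model of [14] also permits activities that enter several players' objectives at once, and these are not covered here.

## References

[1] R. M. Anderson: An elementary core equivalence theorem, *Econometrica* 46 (1978).

[2] R. M. Anderson: Gap-minimizing prices and quadratic core convergence, *J. Math. Econ.* 16 (1987).

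[3] R. M. Anderson: The core in perfectly competitive economies, in *Handbook of Game Theory*, Vol. 1, North-Holland, 1992.

[4] R. J. Aumann: On the rate of convergence of the core, *Int. Econ. Rev.* 20 (1979).

[5] Y. Balasko: The graph of the Walras correspondence, *Econometrica* 43 (1975).

[6] S. Barman and F. Echenique: The Edgeworth conjecture with small coalitions and approximate equilibria in large economies, arXiv:1905.05165.

[7] A. Barvinok: *A Course in Convexity*, American Mathematical Society, 2002.

[8] A. Brøndsted and R. T. Rockafellar: On the subdifferentiability of convex functions, *Proc. Amer. Math. Soc.* 16 (1965).

[9] H.-C. Cheng: What is the normal rate of convergence of the core? (Part I), *Econometrica* 49 (1981).

[10] H.-C. Cheng: Generic examples on the rate of convergence of the core, *Int. Econ. Rev.* 23 (1982).

[11] G. Debreu: Economies with a finite set of equilibria, *Econometrica* 38 (1970).

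[12] G. Debreu: The rate of convergence of the core of an economy, *J. Math. Econ.* 2 (1975).

[13] G. Debreu and H. Scarf: A limit theorem on the core of an economy, *Int. Econ. Rev.* 4 (1963).

[14] P. Dubey and L. S. Shapley: Totally balanced games arising from controlled programming problems, *Math. Programming* 29 (1984).

[15] L. C. Evans and R. F. Gariepy: *Measure Theory and Fine Properties of Functions*, CRC Press, 1992.

[16] B. Grodal: The rate of convergence of the core for a purely competitive sequence of economies, *J. Math. Econ.* 2 (1975).

[17] G. J. Minty: Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.* 29 (1962).

[18] T. Negishi: Welfare economics and existence of an equilibrium for a competitive economy, *Metroeconomica* 12 (1960).

[19] G. Owen: On the core of linear production games, *Math. Programming* 9 (1975).

[20] T. Rader: Nice demand functions, *Econometrica* 41 (1973).

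[21] J. Rosenmüller: L.P.-games with sufficiently many players, *Int. J. Game Theory* 11 (1982).

[22] D. Samet and E. Zemel: On the core and dual set of linear programming games, *Math. Oper. Res.* 9 (1984).

[23] R. Schneider: *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press, 2014.

[24] C. Shannon: Regular nonsmooth equations, *J. Math. Econ.* 23 (1994).

[25] L. S. Shapley: An example of a slow-converging core, *Int. Econ. Rev.* 16 (1975).
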